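# The Age Distribution Determines the Convergence Rate of Federated Learning under Wireless Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), only a few user equipments (UEs) deliver an update in each round. Scheduling policies are usually compared through upper bounds on the training error, which cannot establish that one policy is better than another. This paper determines the exact large-network learning curve of federated dual ascent under every stationary, data-independent policy, for arbitrary smooth convex losses and arbitrarily heterogeneous data. The policy enters only through the distribution of the age of the UEs' last updates, and an explicit characteristic equation gives the worst-case convergence exponent. The exponent stays bounded away from zero as the condition number $\kappa$ grows if and only if the time between deliveries has an exponential tail and satisfies Cramér's non-lattice condition. Random and proportional fair scheduling pass this test. Round robin and the age-minimizing policy fail it, and their exponents are of order $\kappa^{-2}$. A new policy attains nearly 6 times the exponent of random scheduling, at the same throughput and for every $\kappa$. For large $\kappa$, no stationary policy gains more than a factor of 7.7, and no data-independent policy gains more than a factor of 16.

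## I. Introduction

In federated learning, an access point (AP) trains a model on data that remain at the UEs. Limited spectrum forces the AP to schedule few UEs at a time, and fading and interference erase some of their packets. The model is therefore assembled from contributions of different ages, and the scheduler decides what those ages are.

Yang, Liu, Quek and Poor [1] asked how this decision affects convergence. For a dual ascent method derived from [2], they compared random scheduling (RS), round robin (RR) and proportional fair scheduling (PF). Their rate expressions involve the probability of a successful update but not the condition number. They favor RR when links are reliable and PF when they are not.

Related work has followed two directions. On the communication side, convergence bounds have been derived for unreliable cellular links [3], update-aware scheduling [4], and general participation patterns [5], [6]. The age of updates has also been proposed as a scheduling criterion [7].

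On the algorithmic side, independent sampling is well understood [8], and sharp results exist for particular update orders. Sun and Ye [9] exhibited a quadratic on which cyclic coordinate descent is far slower than the randomized method. Random permutations were analyzed on such quadratics in [10], [11]. For least squares with random data, exact limiting curves are known for stochastic gradient descent [12] and shuffled Kaczmarz iterations [13].

To our knowledge, these results do not identify the property of a general schedule that governs its rate, or how much the best schedule can gain.

### A. Approach and Summary of Contributions

We let the number of UEs grow and show that dual ascent follows a Volterra equation whose kernel is the age density.

- We obtain the limiting learning curve of every stationary policy, uniformly over data sets and dimensions (Theorem 1).
- We determine its worst-case exponent (Theorem 2). It is the smaller of two terms. The first reproduces the expressions of [1]. The second describes an oscillation caused by regular scheduling, and can reverse the ranking of RR and RS.
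- We characterize the policies whose exponent does not deteriorate with the condition number (Theorem 3), and transfer the guarantees to finite networks (Theorem 4).
- We construct a near-optimal policy (Theorem 5) and prove a converse that also covers non-stationary schedules (Theorem 6).

Several ideas are borrowed. Staleness distributions appear as memory kernels in [14]. Our hard instance is essentially that of [9], and Theorem 2 shows that this family is extremal for every stationary policy. We use the classical theory of Volterra equations with monotone kernels [15], Popov's multiplier method [16], and the conformal-mapping approach to gain margins [17]. The condition in Theorem 3 is familiar from renewal theory [18]. Theorem 6 treats iterates as analytic functions of a problem parameter, in the spirit of [19].

Sections II and III describe the model and the algorithm. Section IV analyzes convergence, Section V treats policy design, and Section VI concludes. Proofs are in the Appendix.

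## II. System Model

### A. Network Structure and Channel

An AP serves $K$ UEs over $N$ subchannels. We fix $N$ and take $G=K/N$ to be an integer. Time is measured in *cycles* of $G$ rounds. Let $S_t$, with $|S_t|\le N$, be the set of UEs that are scheduled and decoded in round $t$.

**Assumption 1.** *The law of $(S_t)_{t\ge0}$ does not depend on the learning problem and is invariant under relabeling of the UEs.*

Invariance can be obtained by labeling the UEs at random once. The assumption allows channel-aware scheduling, retransmissions and correlated links.

For specific policies we use the *erasure model* underlying [1]. Decoding outcomes are i.i.d. across rounds, and a packet scheduled without channel knowledge succeeds with probability $p>0$. Here $p$ is the probability that the SINR exceeds the decoding threshold.

### B. Federated Learning

The AP minimizes
$$P(w)=\bar f(w)+R(w),\qquad \bar f=\frac1K\sum_{k=1}^K f_k,\qquad w\in\mathbb R^d,$$
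where $f_k$ is the loss on the data of UE $k$.

**Assumption 2.** *Each $f_k$ is convex with a $\kappa$-Lipschitz gradient, and $R$ is closed, proper and $1$-strongly convex.*

After scaling, this includes the regularized linear models of [1]. No similarity among the $f_k$ is assumed.

### C. Scheduling Policies

We consider four standard policies.

- **RS** selects $N$ UEs uniformly at random in each round.
- **RR** cycles through $G$ groups of $N$ UEs.
- **PF** selects the UEs with the best normalized channels. As in [1], these form an independent uniform set in each round. We write $p_{\rm PF}$ for their limiting success probability.
- **Maximum age first (MAF)** selects the $N$ UEs whose last deliveries are oldest.

**Definition 1.** *A policy is stationary with age law $A$ if, for all $\tau,u\ge0$, the fraction of UEs heard during the cycles $[\tau,\tau+u)$ converges in probability to $A(u)$ as $K\to\infty$, and $A(\infty)=1$.*

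Thus $A$ is the steady-state distribution function of the time since a UE was last heard.

**Lemma 1.** *Every age law has a non-increasing, right-continuous density $a$. Its initial value $\nu=a(0)$ is at most the fraction of subchannel uses that succeed. In the erasure model, the four policies have the densities in Table I, and every such probability density with $a(0)=p$ is realized by some policy.*

*Proof:* See Appendix A.

Define the *inter-delivery time* $U$ by $\mathbb P(U>u)=a(u)/\nu$, and put
$$\rho=\sup\Big\{r:\int_0^\infty e^{ru}a(u)\,du<\infty\Big\},\qquad 
\hat A(z)=\int_0^\infty e^{-zu}a(u)\,du=\frac{\nu(1-\mathbb Ee^{-zU})}{z}.\tag{1}$$

**Table I. Age densities and exponents per cycle** ($\sim$ refers to $\kappa\to\infty$)

| Policy | $a(u)$ | $\rho$ | Exponent (Section IV) |
|---|---|---|---|
| RS | $pe^{-pu}$ | $p$ | $p$ |
| PF | $p_{\rm PF}e^{-p_{\rm PF}u}$ | $p_{\rm PF}$ | $p_{\rm PF}$ |
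| RR | $p(1-p)^{\lfloor u\rfloor}$ | $-\log(1-p)$ | $\sim4\pi^2(2-p)/(p\kappa^2)$ |
| MAF | $p\,\mathbf 1\{u<1/p\}$ | $\infty$ | $\sim4\pi^2p/\kappa^2$ |

## III. Distributed Computing and Parameter Update

UE $k$ stores a dual vector $g_k\in\mathbb R^d$. The AP stores $v=-\frac1K\sum_kg_k$ and broadcasts $w=\nabla R^*(v)$, where $*$ denotes convex conjugation. The dual objective is
$$D(g)=-\frac1K\sum_kf_k^*(g_k)-R^*(v).$$
A scheduled UE computes and transmits
$$\Delta_k=\arg\max_\Delta\Big\{\langle w,\Delta\rangle-f_k^*(g_k+\Delta)+f_k^*(g_k)-\frac N{2K}\|\Delta\|^2\Big\}.\tag{2}$$
If the packet is decoded, the AP subtracts $\Delta_k/K$ from $v$ and acknowledges it, and the UE adds $\Delta_k$ to $g_k$. The optimality condition for (2) is
$$g_k+\Delta_k=\nabla f_k\big(w-\tfrac NK\Delta_k\big).\tag{3}$$

**Remark 1.** This is the local subproblem of [1], [2], solved exactly, with its curvature set for $N$ simultaneous updates. In Algorithm 2 of [1], every UE moves its dual variables whether or not its packet arrives. We study the acknowledged version, which keeps the AP and the UEs consistent, as in [2].

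An *instance* consists of $(f_k)$, $R$ and a starting point $g^0$ with finite dual value. Let $\mathcal E_t$ be the dual suboptimality after $t$ rounds. The duality gap equals $\frac1K\sum_k\Gamma_k$, where
$$\Gamma_k=f_k(w)+f_k^*(g_k)-\langle g_k,w\rangle\ge0 .$$
The following estimates are standard [2], [8].

**Lemma 2.** *In every round,*
$$\mathcal E_t-\mathcal E_{t+1}\ge\frac1K\sum_{k\in S_t}\max\Big\{\frac{\|\Delta_k\|^2}{2\kappa},\frac{\Gamma_k}{1+\kappa}\Big\},\qquad 
\mathcal E_t\le P(w)-D(g)\le(1+\kappa)\mathcal E_t .$$

*Proof:* See Appendix B.

All exponents below therefore apply equally to the duality gap, the criterion used in [1].

## IV. Convergence Analysis

### A. Preliminaries

Translate the minimizer of $P$ to the origin. Subtract from each $f_k$ its tangent there, add the average tangent to $R$, and shift each $g_k$ accordingly. After removing a constant from $R$, all $f_k$ and $R$ are nonnegative and vanish at $0$. The iteration is unchanged, and
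$$\mathcal E=\frac1K\sum_kf_k^*(g_k)+R^*(v),\qquad f_k^*(g)\ge\frac{\|g\|^2}{2\kappa},\qquad \frac{\|w\|^2}2\le R^*(v)\le\frac{\|v\|^2}2 .\tag{4}$$
Put $\psi(w)=\langle\nabla\bar f(w),w\rangle-\bar f(w)$, so that $0\le\psi(w)\le\kappa\|w\|^2/2$.

An instance is *regular* if $\nabla\bar f$ and $\nabla R^*$ are differentiable at $0$, as in $\ell_2$-regularized logistic regression. It is *quadratic* if both maps are linear, as in ridge regression.

### B. Analysis

Let $v(\tau)$ be the unique solution of
$$v(\tau)=(1-A(\tau))v_0-\int_0^\tau a(u)\nabla\bar f(w(\tau-u))\,du,\qquad w(\tau)=\nabla R^*(v(\tau)),\tag{5}$$
which exists because both gradients are Lipschitz. Define
$$\mathcal E^\infty(\tau)=\frac{1-A(\tau)}K\sum_kf_k^*(g_k^0)+\int_0^\tau a(u)\psi(w(\tau-u))\,du+R^*(v(\tau)).\tag{6}$$

**Theorem 1.** *For every stationary policy and all fixed $\kappa$ and $\tau$,*
$$\lim_{K\to\infty}\ \sup\ \frac{\big|\mathbb E\,\mathcal E_{\lfloor\tau G\rfloor}-\mathcal E^\infty(\tau)\big|}{\mathcal E_0}=0,$$
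*where the supremum is over all dimensions and all instances with $\mathcal E_0>0$.*

*Proof:* See Appendix C.

Policies with the same age law thus have the same limiting curve. The way the loss is divided among the UEs affects only the initial data in (5) and (6). To describe the decay of the curve, define, with $\inf\emptyset=\infty$,
$$\boxed{\ \Lambda(A,\kappa)=\min\Big\{\rho,\ \inf\big\{-2\operatorname{Re}z:\ \operatorname{Re}z>-\rho,\ 1+h\hat A(z)=0\text{ for some }h\in(0,\kappa]\big\}\Big\}.\ }\tag{7}$$

**Theorem 2.** *The worst-case convergence exponent over regular instances is $\Lambda(A,\kappa)$. More precisely:*

*(a) If $0<\Lambda'<\Lambda(A,\kappa)$, every regular instance satisfies $\mathcal E^\infty(\tau)=O(e^{-\Lambda'\tau})$. Quadratic instances satisfy $\mathcal E^\infty(\tau)\le Ce^{-\Lambda'\tau}\mathcal E_0$, with $C$ depending only on $A,\kappa,\Lambda'$.*

*(b) If $\Lambda'>\Lambda(A,\kappa)$, there is a scalar ridge regression instance, with identical data at all UEs, for which $\mathcal E^\infty(\tau)$ is not $O(e^{-\Lambda'\tau})$.*

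*Proof:* See Appendix D.

The term $\rho$ accounts for UEs that have not been heard for a long time. The roots in (7) account for feedback: an error in the model is stored at the UEs and returns when they are next served.

**Theorem 3.** *We have $\inf_\kappa\Lambda(A,\kappa)>0$ if and only if*
$$\rho>0\qquad\text{and}\qquad\liminf_{\theta\to\infty}\mathbb E[1-\cos\theta U]>0.\tag{8}$$
*Under (8), there are $r,C>0$ depending only on $A$ such that every instance with $R=\frac12\|\cdot\|^2$, regular or not, satisfies*
$$\mathcal E^\infty(\tau)\le C(1+\kappa)^2e^{-2r\tau}\mathcal E_0.\tag{9}$$

*Proof:* See Appendix E.

The second requirement in (8) is a form of Cramér's condition. It fails whenever inter-delivery times are multiples of a fixed period.

So far the network grows before the training time does. The guarantees also hold at fixed $K$ if the delivery sequence is restarted independently every $T$ cycles, which is possible in the erasure model.

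**Theorem 4.** *Let $0<\Lambda'<\Lambda(A,\kappa)$. There are integers $T$ and $K_0$, independent of the data and the dimension, such that for $K\ge K_0$ the restarted policy satisfies*
$$\mathbb E\,\mathcal E_{jTG}\le e^{-\Lambda'jT}\mathcal E_0\qquad\text{for all integers }j\ge0\tag{10}$$
*on every quadratic instance, and $\limsup_{t\to\infty}(G/t)\log\mathcal E_t\le-\Lambda'$ almost surely on every regular instance. Under (8) and for $\Lambda'<2r$, (10) can be made to hold on all instances covered by (9).*

*Proof:* See Appendix F.

### C. Special Cases

**Corollary 1.** *For every $\kappa$, $\Lambda_{\rm RS}=p$ and $\Lambda_{\rm PF}=p_{\rm PF}$.*

*Proof:* For RS, $\rho=p$ and $\hat A(z)=p/(p+z)$ has positive real part on $\operatorname{Re}z>-p$. The argument for PF is the same. ∎

**Corollary 2.** *If $\kappa\le\pi\sqrt{1-p}/p$, then $\Lambda_{\rm RR}=-\log(1-p)$. For fixed $p\in(0,1]$ and $\kappa\to\infty$,*
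$$\Lambda_{\rm RR}\sim\frac{4\pi^2(2-p)}{p\,\kappa^2},\qquad\Lambda_{\rm MAF}\sim\frac{4\pi^2p}{\kappa^2}.$$

*Proof:* See Appendix G.

**Remark 2.** With exact local solutions and large $G$, the expressions in Corollaries 1–3 of [1] all equal $\rho$. For the algorithm studied here they are exact for RS and PF. They are also exact for RR when links are sufficiently unreliable relative to $\kappa$. At fixed $p$ and large $\kappa$, however, RR is slower than RS by a factor of order $\kappa^2$.

**Remark 3.** MAF has $A(u)=\min\{pu,1\}$, the stochastically smallest age possible at throughput $p$. For large $\kappa$ it is nevertheless the slowest policy in Table I. Minimizing age is therefore the wrong objective in this regime.

## V. Design of Scheduling Policies

By Lemma 1, choosing a stationary policy amounts to choosing a non-increasing density. Consider
$$a_*(u)=\begin{cases}1,&u\le1/3,\\ 3u\,e^{1-3u},&u>1/3,\end{cases}\tag{11}$$
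which has integral $1$. Under this law a UE stays silent for one third of its mean inter-delivery time. At age $u>1/3$ it requests service at rate $3-1/u$.

**Theorem 5.** *(a) In the erasure model, the policy with density $p\,a_*(pu)$ has exponent $3p$ for every $\kappa$. For each $\varepsilon>0$, a truncated version has exponent at least $(6-\varepsilon)p$ for every $\kappa$.*

*(b) Every stationary policy satisfies $\inf_\kappa\Lambda(A,\kappa)\le7.7\,\nu$.*

*Proof:* See Appendix H.

Under RS a UE is still unheard after $t$ rounds with probability $(1-p/G)^t$. Together with Theorem 4, this shows that the gain in (a) is also present in large finite networks.

The last result needs neither stationarity nor a limit.

**Theorem 6.** *Let $B=8(1+1/\kappa)$, $G>B$ and $Q=(1-B/G)^{-1}$. For any delivery sequence whose law does not depend on the instance, and any $t$, some scalar ridge regression instance satisfies*
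$$\mathbb E\,\mathcal E_t\ge\frac{\exp(-2BQM/K)}{2(1+\kappa)Q^2(\kappa+B)^2}\,\mathcal E_0,\qquad M=\mathbb E\sum_{s<t}|S_s|.$$

*Proof:* See Appendix I.

At throughput $p$ we have $M/K=pt/G$. The exponent of the worst-case expected error is then at most $16pQ(1+1/\kappa)$, which tends to $16p$ as $G$ and $\kappa$ grow.

## VI. Conclusion

In a large network, a stationary scheduler acts on federated dual ascent only through its age distribution. An exponent that is robust to conditioning requires both a light tail and irregular delivery times. The best such exponent is of the order of the throughput, and a simple age-dependent policy comes within a factor of $1.3$ of the best stationary one.

We have not determined the optimal constant. It lies in $[6,7.7]$ for stationary policies and in $[6,16]$ in general. The analysis fixes $\kappa$ as $K$ grows, and $K_0$ and the prefactors may be large. Inexact local solvers and policies that inspect the updates are not covered.

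## Appendix

We use the following identity repeatedly. If $y$ is locally bounded and constant on $(-\infty,0)$, then $\int_0^\infty a(u)y(\tau-u)\,du=\nu\,\mathbb E\int_{\tau-U}^\tau y$. Hence, for almost every $\tau$,
$$\frac d{d\tau}\int_0^\infty a(u)y(\tau-u)\,du=\nu\,\mathbb E[y(\tau)-y(\tau-U)].\tag{12}$$
Convolution on $[0,\infty)$ is written $a*y$.

### A. Proof of Lemma 1

The number of UEs heard in a set of rounds is a submodular function of that set. Applied to two overlapping windows, this gives $2A(u)\ge A(u+\delta)+A(u-\delta)$. At most $K$ packets arrive per cycle, so $A$ is $1$-Lipschitz with $A(0)=0$. It is therefore concave. The bound on $\nu$ holds because the number of UEs heard is at most the number of deliveries.

In the erasure model, a window of length $u$ contains $(pu+o(1))K$ deliveries.

- Under RS, one given UE is missed with probability tending to $e^{-pu}$, and two with probability tending to $e^{-2pu}$. Chebyshev's inequality gives the claim. PF is identical, with $p_{\rm PF}$ in place of $p$.
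- Under RR, write $u=j+s$ with $j=\lfloor u\rfloor$. A fraction $s+o(1)$ of the groups have $j+1$ attempts and the rest have $j$. Independence gives $1-A(u)=(1-p)^j(1-sp)$.
- Under MAF, no UE is heard twice in a window until fewer than $N$ remain unheard. Hence $A(u)=\min\{pu,1\}$.

To realize a given $a$, give the UEs independent stationary renewal clocks with gaps distributed as $U$, so that $\mathbb EU=1/p$. Merge all ticks into one ordered list. In each round, schedule the first $N$ distinct UEs on the list, and delete the first entry of each UE that is decoded.

After $\tau$ cycles, $(p\tau+o(1))K$ entries have been deleted. The undeleted entries preceding the furthest deleted one belong to fewer than $N$ UEs, and so number $o(K)$ in probability. The clocks also produce $(p\tau+o(1))K$ ticks by time $\tau$. Deliveries and ticks in any window therefore agree up to $o(K)$ entries. A stationary clock ticks in a window of length $u$ with probability $p\int_0^u\mathbb P(U>s)\,ds=A(u)$, and the law of large numbers applies. ∎

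### B. Proof of Lemma 2

The function $R^*$ is $1$-smooth, and $\|\sum_{k\in S_t}\Delta_k\|^2\le N\sum_{k\in S_t}\|\Delta_k\|^2$. So $D$ increases by at least $1/K$ times the sum of the maxima in (2).

The objective in (2) vanishes at $0$ and is $1/\kappa$-strongly concave, so its maximum is at least $\|\Delta_k\|^2/(2\kappa)$. At $\Delta=s(\nabla f_k(w)-g_k)$ with $s\in[0,1]$, it is at least
$$s\Gamma_k+\Big(\frac{s(1-s)}{2\kappa}-\frac{s^2N}{2K}\Big)\|\nabla f_k(w)-g_k\|^2 .$$
For $s=1/(1+\kappa)$ the bracket is nonnegative, which proves the first claim. Applying it to a hypothetical round with $N=K$ and all UEs decoded gives $P(w)-D(g)\le(1+\kappa)\mathcal E_t$. The remaining inequality is weak duality. ∎

### C. Proof of Theorem 1

Rescaling every function as $f(cw)/c^2$ preserves Assumption 2, so we may take $\mathcal E_0=1$. All constants and $o(1)$ terms below are uniform over instances.

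*Step 1: regularity of paths.* Let $v^K(s)$ be the AP's vector at time $s=t/G$, interpolated linearly, and let $w^K=\nabla R^*(v^K)$. By Lemma 2, the squared norms of all delivered updates sum to at most $2\kappa K$. Therefore
$$\|\Delta_k\|\le\sqrt{2\kappa K},\qquad\int_0^\infty\|(v^K)'\|^2\,ds\le\frac{GN}{K^2}\,2\kappa K=2\kappa .$$
By (4), $\frac1K\sum_k\|g_k^0\|^2\le2\kappa$. Gronwall's inequality and (12) show that the solution of (5) is uniformly bounded and Lipschitz on $[0,\tau]$. Hence $v^K$, $v$ and $e(s)=\|v^K(s)-v(s)\|$ are uniformly bounded and $\frac12$-Hölder there.

*Step 2: last delivery times.* If UE $k$ has been heard before time $\tau$, let $s_k$ be its last delivery time. By (3) and Step 1,
$$g_k=\nabla f_k\big(w^K(s_k)+o(1)\big).\tag{13}$$
By Definition 1, the measure $m_K=\frac1K\sum_{k\text{ heard}}\delta_{s_k}$ converges weakly in probability to $a(\tau-s)\,ds$ on $[0,\tau]$. By the Arzelà–Ascoli theorem, integrals converge uniformly over any bounded equicontinuous class of functions. Testing against unit vectors extends this to vector-valued functions, uniformly in $d$.

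Replacing $w^K(s_k)$ by $w(s_k)$ in (13) therefore changes $\frac1K\sum_kg_k$, in expected norm, by at most
$$\kappa\,\mathbb E\int e\,dm_K+o(1)\le\kappa\int_0^\tau\mathbb Ee(s)\,ds+o(1).$$

*Step 3: averaging over labels.* By Assumption 1, we may assign the delivery histories to the UEs through an independent uniform permutation $\pi$. Let $b(k,j)=\nabla f_k(w(s_j))$ if history $j$ contains a delivery, and $b(k,j)=g_k^0$ otherwise. Given the histories, the variance formula for permutation statistics [20] yields
$$\mathbb E_\pi\Big\|\frac1K\sum_kb(k,\pi(k))-\frac1{K^2}\sum_{k,j}b(k,j)\Big\|^2\le\frac1{(K-1)K^2}\sum_{k,j}\|b(k,j)\|^2=O(1/K).$$
By Step 2 and (5), the double average is within $o(1)$ of $-v(\tau)$ in expected norm. Consequently
$$\mathbb Ee(\tau)\le\kappa\int_0^\tau\mathbb Ee(s)\,ds+\eta_K(\tau),$$
where $\eta_K$ does not depend on the instance, is bounded on compact sets uniformly in $K$, and tends to $0$ pointwise. Gronwall's inequality and dominated convergence give $\mathbb Ee(\tau)\to0$.

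*Step 4: the error.* In (4), the term $R^*(v^K(\tau))$ is now within $o(1)$ of $R^*(v(\tau))$ in mean. Each UE is unheard with the same probability $1-A(\tau)+o(1)$, which gives the first term of (6).

For heard UEs, use (13) and $f_k^*(\nabla f_k(w))=\langle\nabla f_k(w),w\rangle-f_k(w)$. These functions of $w$ are uniformly Lipschitz on bounded sets, and their average over $k$ is $\psi$. Repeating Steps 2 and 3 gives the second term of (6). ∎

### D. Proof of Theorem 2

No root in (7) has $\operatorname{Re}z\ge0$. Such a root would satisfy $z=-h\nu(1-\mathbb Ee^{-zU})$ with $|\mathbb Ee^{-zU}|\le1$. This forces $z=0$, whereas $\hat A(0)=1$. Thus $\Lambda(A,\kappa)\ge0$.

*Step 1: every solution of (5) tends to zero.* Let $Y(\tau)=\nabla\bar f(w(\tau))$ for $\tau\ge0$, and $Y(\tau)=-v_0$ for $\tau<0$. Then $v(\tau)=-\int_0^\infty a(u)Y(\tau-u)\,du$. Put
$$V(\tau)=\int_0^\infty a(u)\bar f^*(Y(\tau-u))\,du+R^*(v(\tau))\ge0 .$$
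This is finite because $\bar f^*(-v_0)\le\frac1K\sum_kf_k^*(g_k^0)$. The function $\bar f^*$ is $1/\kappa$-strongly convex and has subgradient $w(\tau)$ at $Y(\tau)$. By (12) and Jensen's inequality,
$$\begin{aligned}V'&=\nu\,\mathbb E\big[\bar f^*(Y(\tau))-\bar f^*(Y(\tau-U))-\langle w(\tau),Y(\tau)-Y(\tau-U)\rangle\big]\\&\le-\frac\nu{2\kappa}\mathbb E\|Y(\tau)-Y(\tau-U)\|^2\le-\frac{\|v'\|^2}{2\kappa\nu}.\end{aligned}$$
By (4), $w$ is bounded, and hence so are $Y$ and $v$. Also $v'\in L^2$, so $Y(\tau)-Y(\tau-u)\to0$ for each $u$. Dominated convergence gives $v+Y\to0$. Since $\langle v+Y,w\rangle\ge\|w\|^2$, we obtain $w\to0$, then $Y\to0$, and finally $v\to0$.

*Step 2: regular instances.* We use the Paley–Wiener theorem [15, Ch. 2, Thm. 4.1]: if a matrix kernel $k$ is integrable on $[0,\infty)$ and $\det(I+\hat k(z))\ne0$ for $\operatorname{Re}z\ge0$, then the map $y\mapsto y+k*y$ has an inverse of the same form with an integrable kernel.

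Let $H$ and $J$ be the derivatives at $0$ of $\nabla\bar f$ and $\nabla R^*$. Then $0\preceq H\preceq\kappa I$ and $0\preceq J\preceq I$, so the eigenvalues of $HJ$ lie in $[0,\kappa]$. With $r=\Lambda'/2$, the theorem applies to $k(u)=e^{ru}a(u)HJ$. By Step 1, (5) can be written as
$$v+a*HJv=(1-A)v_0-a*\xi,\qquad\|\xi(\tau)\|=o(\|v(\tau)\|).$$
Let $m(\tau)=\sup_{s\le\tau}e^{rs}\|v(s)\|$. For each $\epsilon>0$ we have $\sup_{s\le\tau}e^{rs}\|\xi(s)\|\le C_\epsilon+\epsilon m(\tau)$. Inverting gives $m(\tau)\le C(1+C_\epsilon+\epsilon m(\tau))$, with $C$ independent of $\epsilon$. So $m$ is bounded. Since $2r<\rho$, substitution into (6) gives $\mathcal E^\infty=O(e^{-2r\tau})$.

*Step 3: quadratic instances.* The vector $\tilde v=J^{1/2}v$ solves
$$\tilde v+a*J^{1/2}HJ^{1/2}\tilde v=(1-A)\tilde v_0 .$$
Diagonalization gives scalar equations with parameters $h\in[0,\kappa]$. Inversion is continuous in the convolution algebra, so the inverse kernels are bounded in weighted $L^1$ uniformly over this compact interval. Hence $\|\tilde v(\tau)\|\le Ce^{-r\tau}\|\tilde v_0\|$. Since $R^*(v)=\|\tilde v\|^2/2$ and $\|w\|\le\|\tilde v\|$, (6) gives the uniform bound in (a).

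*Step 4: sharpness.* Take $R=w^2/2$, $f_k=hw^2/2$ and $g_k^0=h$. This is the centered form of a ridge regression with identical data, started at zero. Then
$$\mathcal E^\infty\ge\tfrac h2(1-A)+\tfrac12v^2,\qquad z\,(1+h\hat A(z))\,\hat v(z)=-h\,(1-\hat A(z)),$$
where $\hat v$ is the Laplace transform of $v$.

Suppose $\mathcal E^\infty=O(e^{-\Lambda'\tau})$. Then $\Lambda'\le\rho$, and the identity extends analytically to $\operatorname{Re}z>-\Lambda'/2$. A root in that half-plane would make the left side $0$ and the right side $-(1+h)$. So if the bound holds for every $h\in(0,\kappa]$, then $\Lambda'\le\Lambda(A,\kappa)$. ∎

### E. Proof of Theorem 3

*Necessity.* If $\rho=0$, then $\Lambda=0$. Suppose $\rho>0$ and $\mathbb E[1-\cos\theta_jU]\to0$ along some $\theta_j\to\infty$. Then $e^{-i\theta_jU}\to1$ in probability, so
$$1-\mathbb Ee^{-(i\theta_j+\zeta)U}\to1-\mathbb Ee^{-\zeta U}$$
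uniformly for small $|\zeta|$. The limit has an isolated zero at $\zeta=0$. By Hurwitz's theorem and (1), $\hat A$ has zeros $z_j$ with $\operatorname{Re}z_j\to0$. For each $j$, the same theorem gives zeros of $\hat A+1/h$ that tend to $z_j$ as $h\to\infty$. Hence $\inf_\kappa\Lambda=0$.

*Sufficiency.* For $z=-r+i\theta$ with $0<2r<\rho$, (1) gives
$$\operatorname{Re}\big[(z+2r)\hat A(z)\big]=\nu\,\mathbb E\big[e^{rU}(1-\cos\theta U)\big]+r\big(2\operatorname{Re}\hat A(z)-\hat A(-r)\big).\tag{14}$$
Since $\hat A(0)=1$, there is $\theta_0>0$ such that the last term is at least $r/2$ for $|\theta|\le\theta_0$ and all small $r$.

The function $\mathbb E[1-\cos\theta U]$ has no zero $\theta\ne0$, because all multiples of such a zero would be zeros too. By (8) it is bounded below by a positive constant on $|\theta|\ge\theta_0$. There the last term of (14) is at least $-3r\hat A(-r)$. We can therefore fix $r$ so that (14) is at least some $c>0$ for all $\theta$.

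Now let $R=\frac12\|\cdot\|^2$, so that $w=v$, and let $Y=\nabla\bar f(w)$ on $[0,\infty)$. By (5),
$$w'+2rw=\big(2r(1-A)-a\big)v_0-\mathcal KY,$$
where $\mathcal K$ is the causal operator with transfer function $(z+2r)\hat A(z)$. Convexity gives $\bar f(w)\le\langle Y,w\rangle$, and so
$$\big(e^{2rs}\bar f(w)\big)'\le e^{2rs}\langle Y,w'+2rw\rangle .$$
Integrate over $[0,\tau]$ and put $I^2=\int_0^\tau e^{2rs}\|Y\|^2ds$. Plancherel's identity applied to $Y\mathbf 1_{[0,\tau]}$, together with (14), gives
$$cI^2\le\bar f(v_0)+C\|v_0\|\,I .$$
Thus $I^2\le C(1+\kappa)\|v_0\|^2$. The Cauchy–Schwarz inequality in (5) now gives $\|w(\tau)\|^2\le C(1+\kappa)e^{-2r\tau}\mathcal E_0$, and (6) yields (9). Theorem 2(b) then implies $\Lambda(A,\kappa)\ge2r$ for all $\kappa$. ∎

### F. Proof of Theorem 4

Apply Theorem 2(a) with an exponent between $\Lambda'$ and $\Lambda(A,\kappa)$. This gives an integer $T$ such that $\mathcal E^\infty(T)\le\frac13e^{-\Lambda'T}\mathcal E_0$ on all quadratic instances. Choose $K_0$ so that the relative error in Theorem 1 at time $T$ is at most $\frac13e^{-\Lambda'T}$.

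Both bounds hold for every starting point, and each frame of $T$ cycles is independent of the state at its start. Conditioning and iterating gives (10). The last assertion follows in the same way from (9).

Now take a regular instance. A frame contains a delivery with positive probability, and its first nonempty delivery set is exchangeable. By Lemma 2, each frame contracts the expected error by a fixed factor smaller than $1$. Since $\mathcal E_t$ is non-increasing, it tends to $0$ almost surely.

For a starting point with $\mathcal E_0\to0$, we have $\|v_0\|^2\le2\kappa\mathcal E_0$. By Gronwall's inequality, the solution of (5) differs from that of its linearization by $o(\sqrt{\mathcal E_0})$ on $[0,T]$. Step 3 of Appendix D then gives $\mathcal E^\infty(T)\le(\frac13e^{-\Lambda'T}+o(1))\mathcal E_0$.

Hence, once the error is below an instance-dependent threshold, $e^{\Lambda'jT}\mathcal E_{jTG}$ evolves as a nonnegative supermartingale. It is almost surely bounded, which proves the claim. ∎

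### G. Proof of Corollary 2

Let $q=1-p$. For RR,
$$\hat A(z)=\frac{p(1-e^{-z})}{z(1-qe^{-z})},$$
so every root $z=x+i\theta$ in (7) satisfies
$$e^z=\frac{ph+qz}{ph+z}.\tag{15}$$
Roots are not real, because $\hat A$ is positive on the real axis. By symmetry take $\theta>0$. The right side of (15) then has negative imaginary part, so $\theta>\pi$. Moreover,
$$|ph+qz|^2-q|ph+z|^2=p\,(p^2h^2-q|z|^2).$$
If $p\kappa\le\pi\sqrt q$, this is negative. Every root then has $e^{2x}<q$, and $\Lambda_{\rm RR}=\rho$.

Taking moduli in (15) also gives
$$(1-e^{2x})\,|ph+z|^2=p(2-p)|z|^2+2p^2hx.\tag{16}$$
Since $\hat A(2\pi i)=0$, for $h=\kappa\to\infty$ there is a root tending to $2\pi i$. By (16), it satisfies $-2x\sim4\pi^2(2-p)/(p\kappa^2)$.

Conversely, consider any roots with $h\le\kappa$ and $x=O(\kappa^{-2})$. Then $hx\to0$ and $|z|>\pi$, so (16) gives $|z|\le C|ph+z|/\kappa$. Hence $z$ is bounded and $h\to\infty$. By (15), $e^z\to1$, so $|z|\ge2\pi-o(1)$. Now (16) yields $-2x\ge(1-o(1))\,4\pi^2(2-p)/(p\kappa^2)$.

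Finally, the age law of MAF is that of lossless RR with time stretched by $1/p$. ∎

### H. Proof of Theorem 5

*(a)* Write $e^{3u}a_*(u)=3eu+b(u)$, where $b(u)=e^{3u}-3eu$ on $[0,1/3]$ and $b=0$ afterwards. The function $b$ is absolutely continuous and decreases from $1$ to $0$. For $r<3$, $\delta=3-r$ and $\theta>0$,
$$\Psi(\theta):=\int_0^\infty e^{ru}a_*(u)\sin\theta u\,du=\frac{6e\delta\theta}{(\delta^2+\theta^2)^2}+\frac1\theta\int_0^\infty(1-\cos\theta u)\,\big(-b(u)e^{-\delta u}\big)'\,du>0 .$$
Since $\Psi(\theta)=-\operatorname{Im}\hat A_*(-r+i\theta)$, the transform $\hat A_*$ takes no negative real value on $\operatorname{Re}z>-3$. So the exponent equals $\rho=3$, and rescaling time gives $3p$.

Now fix $r\in(0,3)$. By the Riemann–Lebesgue lemma, $\theta\Psi(\theta)\to1$ as $\theta\to\infty$. Hence $\Psi(\theta)\ge c\,\theta/(1+\theta^2)$ for some $c>0$. For large $L$, deleting the part of the integral beyond $L$ changes $\Psi(\theta)$ by at most
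$$\min\Big\{\theta\int_L^\infty ue^{ru}a_*(u)\,du,\ \frac{2e^{rL}a_*(L)}\theta\Big\}=o(1)\,\frac\theta{1+\theta^2}\qquad(L\to\infty).$$
So for large $L$, the transform of $a_L=a_*\mathbf 1_{[0,L)}$ has negative imaginary part on the half-line $\{-r+i\theta:\theta>0\}$. This imaginary part vanishes on the real axis and at infinity. By the maximum principle it is negative on the whole quadrant $\{\operatorname{Re}z\ge-r,\ \operatorname{Im}z>0\}$.

Let $\mu=\int a_L$. The density $p\,a_L(p\mu u)$ is realizable by Lemma 1. It has $\rho=\infty$, and no roots in $\operatorname{Re}z\ge-rp\mu$ for any $h>0$. Its exponent is at least $2rp\mu$, which exceeds $(6-\varepsilon)p$ when $r$ is near $3$ and $L$ is large.

*(b)* Rescale time so that $\nu=1$. Let $\sigma=\frac12\inf_\kappa\Lambda(A,\kappa)$, which we may assume positive. If it is infinite, replace it by an arbitrary finite number.

On $\operatorname{Re}z>-\sigma$, the function $\hat A$ is analytic and omits the negative reals. By the open mapping theorem it also omits $0$. Thus $\operatorname{Re}\sqrt{\hat A}$ is positive and harmonic there, and Harnack's inequality for a half-plane gives
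$$\sqrt{\hat A(2)}\ge\frac\sigma{\sigma+2}\sqrt{\hat A(0)}=\frac\sigma{\sigma+2}.$$
Since $a\le1$ and $\int a=1$, we also have $\hat A(2)\le\int_0^1e^{-2u}du<0.6576^2$. Hence $\sigma<3.85$. ∎

### I. Proof of Theorem 6

Use the instance in Step 4 of Appendix D, and write $g_k=hy_k$ and $\epsilon=h/G$. Initially $y_k=1$ and $w=-h$. By (3), a round with delivery set $S$ acts as
$$y_k^+=\frac{w+\epsilon y_k}{1+\epsilon}\quad(k\in S),\qquad w^+=w+\frac1N\sum_{k\in S}(y_k^+-w).\tag{17}$$
Let $Z(h)=\frac1K\sum_k|y_k|^2$ after $t$ rounds. For $h\in(0,\kappa]$, (4) gives $\mathcal E_t/\mathcal E_0\ge Z(h)/(1+\kappa)$.

Now let $h$ be complex. At $h=-1$ the initial state is a fixed point of (17), so $Z(-1)=1$ for every schedule. Define $x(h)\ge0$ by
$$\kappa\cosh x(h)=|h|+|\kappa-h| .$$
This is the Green function of the complement of $[0,\kappa]$. It vanishes on that segment and is harmonic elsewhere. With $x_0=x(-1)$ we have $\kappa\cosh x_0=\kappa+2$ and $\kappa\cosh2x_0=\kappa+B$.

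On the ellipse $\Omega=\{x\le2x_0\}$ we therefore have $|h|\le\kappa+B$ and $|h|-\operatorname{Re}h\le B$. It follows that $|1+\epsilon|-|\epsilon|\ge1/Q$. In particular, the iterates are analytic in $h$ on $\Omega$.

Suppose $|w|\le m$ and $|y_k|\le Qm$ for all $k$. Then (17) gives
$$|y_k^+|\le Qm,\qquad|w^+|\le\Big(1+\frac{|S|(Q-1)}N\Big)m=\Big(1+\frac{|S|BQ}K\Big)m .$$
Starting from $m=\kappa+B$ and iterating, we obtain on $\Omega$
$$\Phi(h):=\mathbb E\log Z(h)\le\Phi_1:=2\log\big(Q(\kappa+B)\big)+\frac{2BQM}K .$$

There are finitely many schedules of length $t$, so $\Phi$ is subharmonic and continuous as a map into $[-\infty,\infty)$. Let $\Phi_0=\max_{[0,\kappa]}\Phi$. Comparing $\Phi$ with an affine function of $x$ on $\Omega\setminus[0,\kappa]$, the maximum principle gives
$$0=\Phi(-1)\le\tfrac12(\Phi_0+\Phi_1).$$
So some $h\in(0,\kappa]$ has $\Phi(h)\ge-\Phi_1-\log2$. Jensen's inequality gives $\mathbb EZ(h)\ge\frac12e^{-\Phi_1}$, which is the stated bound. ∎
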